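\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf Strongly Convex Minorants of Strongly Quasiconvex Functions\\ in Normed Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
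\end{center}

{\small{\bf Abstract.} We prove that if a $\sigma$-strongly quasiconvex function on a convex subset of a normed space is bounded below, then it lies above a $c\sigma$-strongly convex function with the same infimum. The constant $c>0$ is absolute, and nothing else is assumed about the space, the set, or the function. The same holds for every modulus $\ph$ such that $\ph(t)/t^2$ is nondecreasing. As a consequence, an inequality of martingale cotype form that holds on one branch of every dyadic tree also holds in the mean. We then study which convex subsets of $L^1$ carry a bounded strongly quasiconvex function. After a change of density, boundedness in $L\log^{1/2}L$ is sufficient, and boundedness in $L\log^\alpha L$ is necessary for each $\alpha<1/2$. Necessity extends to $\alpha=1/2$ for rearrangement invariant sets, while a counterexample shows that the corresponding estimate fails for general sets.}

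\section{Introduction and Preliminaries}

Strong convexity underlies much of the quantitative theory of optimization. Strong quasiconvexity, introduced by Polyak \cite{Polyak}, keeps many of its consequences while admitting functions that are far from convex. We recall both notions.

\begin{definition}
Let $\Omega$ be a nonempty convex subset of a normed space $X$, and let $\sigma>0$. A function $f\colon\Omega\to\R$ is {\em $\sigma$-strongly quasiconvex} if
\begin{equation*}
f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2
\end{equation*}
for all $x,y\in\Omega$ and $0<\lambda<1$. It is {\em $\sigma$-strongly convex} if this holds with $\lambda f(x)+(1-\lambda)f(y)$ in place of the maximum.
\end{definition}

Our arguments need only the case $\lambda=1/2$, and they allow other functions of $\|x-y\|$.

\begin{definition}
A {\em modulus} is a continuous function $\ph\colon[0,\infty)\to[0,\infty)$ such that $\ph(t)/t^2$ is positive and nondecreasing on $(0,\infty)$. A function $f\colon\Omega\to\R$ is {\em uniformly quasiconvex with modulus $\ph$} if
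\begin{equation}\label{uq}
f\Big(\frac{x+y}2\Big)\le\max\{f(x),f(y)\}-\ph(\|x-y\|)\quad\text{for all }x,y\in\Omega.
\end{equation}
\end{definition}

A $\sigma$-strongly quasiconvex function has the modulus $\sigma t^2/8$. Every modulus is increasing and satisfies
\begin{equation}\label{scale}
\ph(at)\le a^2\ph(t)\quad\text{for }0\le a\le1\text{ and }t\ge0.
\end{equation}
The exact modulus of a uniformly convex function always satisfies \eqref{scale}; see \cite[Section~3.5]{Z}.

For the theory of strongly quasiconvex functions and for algorithms, see \cite{GLM,HL,Lara}. Nam and Sharkansky \cite{NS} studied these functions in normed spaces, and their work is continued in \cite{LN}. They showed that the norm of a Banach space is strongly quasiconvex on bounded convex sets exactly when its modulus of convexity is of power type $2$ \cite[Theorems~3.3 and~3.6]{NS}. They also proved the growth estimate
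\begin{equation}\label{growth}
f(x)\ge f(\bar x)+\frac\sigma4\|x-\bar x\|^2
\end{equation}
at the minimizer $\bar x$ \cite[Theorem~5.1]{NS}. In a Hilbert space, the right-hand side of \eqref{growth} is a strongly convex function with the same minimum as $f$. In $L^1$, in $c_0$, or in $L^p$ with $p>2$, the squared norm is not strongly convex. Even in dimension $n$, replacing the given norm by a Euclidean one can cost a factor $n$.

The aim of this paper is to show that a strongly convex minorant exists nevertheless, with the loss of an absolute constant only (Theorem~\ref{main}). The domain may be unbounded and may have empty interior, and the space need not be reflexive. Thus, although strongly quasiconvex functions form a much larger class, none of them grows more slowly away from its infimum than a strongly convex function can. The difficulty is that \eqref{uq} forces an increase of $f$ at only one end of a segment, whereas strong convexity requires an increase on average. Moreover, sums of strongly quasiconvex functions need not be quasiconvex \cite[Section~6.3]{NS}, so these functions cannot be averaged.

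The closest earlier work is that of Grelier and Raja \cite{GR}. They show that the square of a nonnegative function that is convex and uniformly quasiconvex is uniformly convex, and they build uniformly convex functions from the heights of separated trees. These arguments treat one distance at a time and do not aim to preserve the modulus. Optimal moduli of equivalent norms are studied in \cite{GLR,Raja}, and norms are recovered from uniformly convex functions in \cite{BGHV}. We use Pisier's passage from martingale inequalities to uniformly convex functions \cite{Pisier} and a stopping time argument in the manner of Burkholder and Gundy \cite{BG}. The main new ingredient is Lemma~\ref{key}, which turns the maximum in \eqref{uq} into an average.

The paper is arranged as follows. Section~2 proves a martingale inequality on the domain of a bounded uniformly quasiconvex function. Section~3 removes the boundedness and constructs the minorant. Section~4 gives consequences for martingale cotype and for random perturbations. Section~5 identifies $L\log^{1/2}L$ as the threshold for strong quasiconvexity in $L^1$. Section~6 contains two counterexamples that mark the limits of these results.

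All spaces are real, and no attempt is made to optimize absolute constants. We equip $\{-1,1\}^n$ with the uniform probability, denote the coordinates by $\eps_1,\dots,\eps_n$, and let $\F_k$ be the algebra generated by the first $k$ of them. A {\em tree} in a set $K$ is a $K$-valued martingale $M_0,\dots,M_n$ for this filtration. Thus the {\em root} $M_0$ is constant and
\begin{equation*}
M_k=M_{k-1}+\eps_kd_k,\quad\text{where $d_k$ is $\F_{k-1}$-measurable}.
\end{equation*}
A {\em branch} is a point of $\{-1,1\}^n$. Trees can be lengthened by zero increments. Hence two trees with roots $x$ and $y$ in a convex set can be {\em joined} into a tree with root $(x+y)/2$ and $\|d_1\|=\|x-y\|/2$.

\section{A Martingale Inequality for Bounded Functions}

In this section, $K$ is a convex set, $T>0$, and $f\colon K\to[0,T]$ is both quasiconvex and uniformly quasiconvex with modulus $\ph$.

We start from a simple observation. If $x+d$ and $x-d$ are divided by positive numbers with mean $\lambda$, then $x/\lambda$ lies between the two resulting points. The two divisors can be chosen to bring both points into the same sublevel set. The function $H$ below keeps track of the divisors needed.

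\begin{lemma}\label{key}
Suppose that $0\in K$, let $t_0=\sup_{x\in K}f(x/6)$, and define
\begin{equation*}
H(x)=\sup\big\{(\lambda^2-1)e^{f(x/\lambda)/T}\;\big|\;\lambda\ge1,\ f(x/\lambda)>t_0\big\},\quad x\in K,
\end{equation*}
where $\sup\emptyset=0$. Then $0\le H\le35e$, and
\begin{equation}\label{H}
H(x)\le e^{-\ph(\|d\|/12)/T}\,\frac{H(x+d)+H(x-d)}2\quad\text{whenever }x\pm d\in K.
\end{equation}
\end{lemma}
\begin{proof}
If $\lambda\ge6$, then $x/\lambda\in K/6$, so $f(x/\lambda)\le t_0$. Only $\lambda<6$ contributes to the supremum, and therefore $H\le35e$.

Fix $x$ and $d$ with $x\pm d\in K$, and let $\gamma=\ph(\|d\|/12)$. For $s\ge t_0$, put
\begin{equation*}
L_\pm(s)=\big(1+H(x\pm d)e^{-s/T}\big)^{1/2}.
\end{equation*}
Then
\begin{equation}\label{level}
f\Big(\frac{x\pm d}\mu\Big)\le s\quad\text{for every }\mu>L_\pm(s).
\end{equation}
Indeed, otherwise $H(x\pm d)\ge(\mu^2-1)e^{s/T}>H(x\pm d)$.

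Suppose that \eqref{H} fails. Then there are $\lambda\in(1,6)$ and $s$ such that the point $y=x/\lambda$ satisfies $t_0<s<f(y)$ and
\begin{equation*}
(\lambda^2-1)e^{s/T}>e^{-\gamma/T}\,\frac{H(x+d)+H(x-d)}2.
\end{equation*}
Write $L_\pm(s+\gamma)=\ell\pm h$. The last inequality then reads
\begin{equation}\label{lh}
\ell^2+h^2<\lambda^2.
\end{equation}
We will show that $f(y)\le s$, which is a contradiction.

{\em Case 1: $|h|\,\|y\|\le\|d\|/2$.} Let $\mu_\pm=\lambda\pm h$. By \eqref{lh}, we have $\mu_\pm>L_\pm(s+\gamma)\ge1$, and $\mu_\pm<12$ because $\mu_++\mu_-=2\lambda$. By \eqref{level}, the function $f$ is at most $s+\gamma$ at the two points
\begin{equation*}
\frac{x\pm d}{\mu_\pm}=y\pm\frac{d-hy}{\mu_\pm}.
\end{equation*}
The points $y\pm(d-hy)/12$ lie between these two, so the same bound holds there. Their distance is $\|d-hy\|/6\ge\|d\|/12$. Now \eqref{uq} gives $f(y)\le s+\gamma-\gamma=s$.

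{\em Case 2: $|h|\,\|y\|>\|d\|/2$.} Let $a=|h|/\lambda$. Then $a<1$ and $\|d\|<2a\|x\|$. Applying \eqref{uq} to $0$ and $x$ gives $\ph(\|x\|)\le T$. Hence $\gamma\le\ph(a\|x\|)\le a^2T$ by \eqref{scale}. Since $L_\pm(s)^2\le e^{\gamma/T}L_\pm(s+\gamma)^2$, it follows from \eqref{lh} that
\begin{equation*}
\Big(\frac{L_+(s)+L_-(s)}2\Big)^2\le e^{a^2}\ell^2<e^{a^2}(1-a^2)\lambda^2\le\lambda^2.
\end{equation*}
We can therefore choose $\mu_\pm>L_\pm(s)$ with $\mu_++\mu_-=2\lambda$. Then
\begin{equation*}
y=\frac{\mu_+}{2\lambda}\,\frac{x+d}{\mu_+}+\frac{\mu_-}{2\lambda}\,\frac{x-d}{\mu_-},
\end{equation*}
and $f(y)\le s$ by \eqref{level} and quasiconvexity.
\end{proof}

The function $H$ may vanish on a large part of $K$. It is enough to find one point where it is not small, because a scaled copy of the tree can be started there.

\begin{proposition}\label{bounded}
Every tree in $K$ satisfies
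\begin{equation}\label{bd}
\E\sum_{k=1}^n\ph\big(\|d_k\|/24\big)\le77\,T.
\end{equation}
\end{proposition}
\begin{proof}
Let $\gamma_k=\ph(\|d_k\|/24)/T$, which is $\F_{k-1}$-measurable. We first show that every tree in $K$ satisfies
\begin{equation}\label{laplace}
\E e^{-(\gamma_1+\dots+\gamma_n)}\ge\frac1{77}.
\end{equation}
This is clear for a constant tree. Otherwise, translate $K$ and $f$ so that $M_0=0$. The first increment that is not identically zero provides $v\ne0$ with $\pm v\in K$. For $x\in K$, the point $x/6$ is the midpoint of the points $(x\pm v)/6\in K/3$. Thus
\begin{equation*}
t_0\le\sup_{z\in K}f(z/3)-\ph(\|v\|/3),
\end{equation*}
and so $f(z/3)>t_0$ for some $z\in K$. Taking $\lambda=3/2$ in the definition of $H$, we get $H(z/2)\ge5/4$. The tree $Z_k=(z+M_k)/2$ lies in $K$ and has increments $d_k/2$. By Lemma~\ref{key}, the process $H(Z_k)e^{-(\gamma_1+\dots+\gamma_k)}$ is a submartingale. Therefore
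\begin{equation*}
\frac54\le H(Z_0)\le35e\,\E e^{-(\gamma_1+\dots+\gamma_n)},
\end{equation*}
which gives \eqref{laplace} because $28e<77$.

Next, let $V_k=\E\big[e^{-(\gamma_{k+1}+\dots+\gamma_n)}\mid\F_k\big]$. Applying \eqref{laplace} to subtrees, we see that $1/77\le V_k\le1$. Moreover, $\E[V_k\mid\F_{k-1}]=e^{\gamma_k}V_{k-1}$, so
\begin{equation*}
\E V_k-\E V_{k-1}=\E\big[(e^{\gamma_k}-1)V_{k-1}\big]\ge\frac{\E\gamma_k}{77}.
\end{equation*}
Summing over $k$ yields \eqref{bd}.
\end{proof}

\section{Existence of Uniformly Convex Minorants}

To obtain a pointwise minorant, we must replace the upper bound $T$ in \eqref{bd} by the mean value of $f$ at the ends of the tree. The next proposition does this.

\begin{proposition}\label{extra}
Let $\ph$ be a modulus, and let $f\colon\Omega\to[0,\infty)$ be quasiconvex. Suppose that for every $T>0$, every tree in $\{f\le T\}$ satisfies \eqref{bd}. Then every tree in $\Omega$ satisfies
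\begin{equation}\label{mean}
\E\sum_{k=1}^n\ph\big(2^{-18}\|d_k\|\big)\le\E f(M_n).
\end{equation}
\end{proposition}
\begin{proof}
Adding a small constant to $f$ preserves the hypothesis, so we may assume that $f>0$. Let $F=f(M_n)$. After a translation, $0$ is a value of $M_n$ and $f(0)=\min F$. Define
\begin{equation*}
Y_k=\E[F^{3/4}\mid\F_k],\qquad Y^*=\max_kY_k.
\end{equation*}
Since $Y$ is a positive dyadic martingale, $Y_k\le2Y_{k-1}$. For $j\in\mathbb Z$, let $\tau_j$ be the first $k$ with $Y_k>8^j$, and let $\tau_j=n$ if there is none. On each branch, the intervals $(\tau_{j-1},\tau_j]$ partition $\{1,\dots,n\}$.

Fix $j$, and work conditionally on an atom of $\F_{\tau_{j-1}}$ on which $\tau_{j-1}<\tau_j$. On this atom, $8^{j-1}<Y_{\tau_{j-1}}\le8^j$. In particular, $Y^*>8^{j-1}$ and $f(0)\le16^j$. We also have $Y_k\le2\cdot8^j$ for $\tau_{j-1}\le k\le\tau_j$. Consider the events
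\begin{equation*}
E_0=\{F\le16^j\},\qquad E_i=\{16^{j+i-1}<F\le16^{j+i}\}\quad(i\ge1).
\end{equation*}
For these $k$ and all $i\ge0$, we have $\PP(E_i\mid\F_k)\le16\cdot8^{-i}$, by Markov's inequality when $i\ge1$. The set $K_i=\{f\le16^{j+i}\}$ is convex and contains $0$. Hence
\begin{equation*}
N^i_k:=\frac{8^i}{16}\,\E[M_n1_{E_i}\mid\F_k]\in K_i\quad\text{for }\tau_{j-1}\le k\le\tau_j.
\end{equation*}
Thus $N^i$, started at $\tau_{j-1}$ and stopped at $\tau_j$, is a tree in $K_i$. Denote its increments by $d^i_k$. For $\tau_{j-1}<k\le\tau_j$, we have $d_k=16\sum_i8^{-i}d^i_k$, a finite sum. Since $\sum_i(5/8)^i=8/3$, it follows that $\|d_k\|\le\frac{128}3\max_i5^{-i}\|d^i_k\|$. By \eqref{scale},
\begin{equation*}
\ph\big(2^{-10}\|d_k\|\big)\le\max_i\ph\big(5^{-i}\|d^i_k\|/24\big)\le\sum_{i\ge0}25^{-i}\ph\big(\|d^i_k\|/24\big).
\end{equation*}
Applying the hypothesis to each $N^i$, we find that the conditional expectation of $\sum_{\tau_{j-1}<k\le\tau_j}\ph(2^{-10}\|d_k\|)$ on our atom is at most
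\begin{equation*}
77\sum_{i\ge0}25^{-i}16^{j+i}\le214\cdot16^j.
\end{equation*}

Now sum over the atoms and over $j$. For $R>0$, the numbers $16^j$ with $16^{j-1}<R$ add up to at most $18R$. Therefore
\begin{equation*}
\E\sum_{k=1}^n\ph\big(2^{-10}\|d_k\|\big)\le214\sum_j16^j\,\PP(Y^*>8^{j-1})\le214\cdot18\,\E(Y^*)^{4/3}.
\end{equation*}
Doob's inequality gives $\E(Y^*)^{4/3}\le4^{4/3}\E F$, so the right-hand side is at most $2^{16}\E F$. Using \eqref{scale} with $a=2^{-8}$ completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Omega$ be a nonempty convex subset of a normed space, and let $f\colon\Omega\to\R$ be bounded below and uniformly quasiconvex with modulus $\ph$. Then there is a function $g\colon\Omega\to\R$ such that
\begin{equation*}
\inf_\Omega f\le g\le f
\end{equation*}
and, for all $x,y\in\Omega$ and $0<\lambda<1$,
\begin{equation}\label{uc}
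g(\lambda x+(1-\lambda)y)\le\lambda g(x)+(1-\lambda)g(y)-2\min\{\lambda,1-\lambda\}\,\ph\big(2^{-19}\|x-y\|\big).
\end{equation}
In particular, if $f$ is $\sigma$-strongly quasiconvex and bounded below, then it has a $c_0\sigma$-strongly convex minorant with the same infimum, where $c_0=2^{-39}$.
\end{theorem}
\begin{proof}
We may assume that $\inf f=0$. The lower semicontinuous hull of $f$ relative to $\Omega$ lies between $0$ and $f$, and it satisfies \eqref{uq} because $\ph$ is continuous. Its sublevel sets are midpoint convex and closed in $\Omega$, so they are convex. We may therefore assume that $f$ is quasiconvex. Proposition~\ref{bounded} applies to each set $\{f\le T\}$, and so \eqref{mean} holds by Proposition~\ref{extra}.

Following Pisier \cite{Pisier}, define
\begin{equation*}
g(x)=\inf\Big\{\E f(M_n)-\E\sum_{k=1}^n\ph\big(2^{-18}\|d_k\|\big)\Big\},
\end{equation*}
where the infimum is taken over all trees in $\Omega$ with root $x$. Then $g\ge0$ by \eqref{mean}, and the constant tree shows that $g\le f$. Joining almost optimal trees with roots $x$ and $y$ gives
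\begin{equation}\label{mid}
g\Big(\frac{x+y}2\Big)\le\frac{g(x)+g(y)}2-\ph\big(2^{-19}\|x-y\|\big).
\end{equation}

To see that $g$ is convex, fix $x,y\in\Omega$ and let
\begin{equation*}
u(\lambda)=g(\lambda x+(1-\lambda)y)-\lambda g(x)-(1-\lambda)g(y),\quad0\le\lambda\le1.
\end{equation*}
This function is midpoint convex and vanishes at $0$ and $1$. It is bounded above, since $g\le f\le\max\{f(x),f(y)\}$ on $[x,y]$. Each $\lambda\in[0,1]$ is the midpoint of an endpoint of $[0,1]$ and a point of $[0,1]$. Hence $\sup u\le\frac12\sup u$, which means that $u\le0$.

For $\lambda\le1/2$, convexity now gives
\begin{equation*}
g(\lambda x+(1-\lambda)y)\le2\lambda\,g\Big(\frac{x+y}2\Big)+(1-2\lambda)g(y),
\end{equation*}
and \eqref{uc} follows from \eqref{mid}. The case $\lambda\ge1/2$ is symmetric. For the last assertion, take $\ph(t)=\sigma t^2/8$ and use $\min\{\lambda,1-\lambda\}\ge\lambda(1-\lambda)$.
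\end{proof}

\begin{remark}
The theorem characterizes uniform quasiconvexity among quasiconvex functions, up to the constant in the modulus. Suppose that a quasiconvex function $f$ has a minorant as in Theorem~\ref{main} on every convex subset on which it is bounded below. Let $m=(x+y)/2$. By quasiconvexity, $f\ge f(m)$ on at least one of the segments $[m,x]$ and $[m,y]$, say on the second. The minorant on this segment satisfies
\begin{equation*}
f(m)\le g\Big(\frac{m+y}2\Big)\le\frac{f(m)+f(y)}2-\ph\big(2^{-20}\|x-y\|\big).
\end{equation*}
Thus $f$ satisfies \eqref{uq} with the modulus $2\ph(2^{-20}t)$.
\end{remark}

The minorant can also be chosen close to the convex envelope $\operatorname{co}f$, the largest convex function below $f$.

\begin{corollary}\label{env}
Let $f\colon\Omega\to[0,\infty)$ be $\sigma$-strongly quasiconvex, and let $0<\eta<1$. Then there is an $\eta c_0\sigma$-strongly convex function $g_\eta$ with $(1-\eta)\operatorname{co}f\le g_\eta\le\operatorname{co}f$.
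\end{corollary}
\begin{proof}
Take $g_\eta=(1-\eta)\operatorname{co}f+\eta g$, and note that $0\le g\le\operatorname{co}f$.
\end{proof}

\section{Martingale Cotype and Random Perturbations}

In this section, we give two applications of Theorem~\ref{main}. The first is a statement about martingales alone: an estimate on a single branch of every tree implies an estimate in the mean.

\begin{theorem}\label{branch}
Let $\Omega$ be a nonempty convex subset of a normed space, let $\ph$ be a modulus, and let $F\colon\Omega\to[0,\infty)$ be any function. Suppose that every tree in $\Omega$ has at least one branch on which $\sum_k\ph(2\|d_k\|)\le F(M_n)$. Then every tree in $\Omega$ satisfies
\begin{equation*}
\E\sum_k\ph\big(2^{-18}\|d_k\|\big)\le\E F(M_n).
\end{equation*}
\end{theorem}
\begin{proof}
Define
\begin{equation*}
f(x)=\inf\,\max\Big\{F(M_n)-\sum_k\ph(2\|d_k\|)\Big\},
\end{equation*}
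where the maximum is over branches and the infimum is over trees in $\Omega$ with root $x$. Then $0\le f\le F$, and joining two trees shows that $f$ satisfies \eqref{uq}. Let $g$ be given by Theorem~\ref{main}. By \eqref{uc},
\begin{equation*}
\E\ph\big(2^{-18}\|d_k\|\big)\le\E g(M_k)-\E g(M_{k-1}).
\end{equation*}
It remains to sum over $k$ and use $0\le g\le F$.
\end{proof}

Recall Pisier's theorem \cite{Pisier}: for $2\le q<\infty$, a Banach space has an equivalent norm with modulus of convexity of power type $q$ if and only if there is a constant $C$ such that $\E\sum_k\|d_k\|^q\le C\,\E\|M_n\|^q$ for all trees. Such a space is said to have {\em martingale cotype} $q$.

\begin{corollary}\label{cotype}
Let $2\le q<\infty$. A Banach space has martingale cotype $q$ if and only if there is a constant $C$ such that every tree in its closed unit ball has a branch on which $\sum_k\|d_k\|^q\le C$.
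\end{corollary}
\begin{proof}
Necessity holds because a minimum is at most a mean. Conversely, Theorem~\ref{branch} with a constant function $F$ provides $C'>0$ such that $\E\sum_k\|d_k\|^q\le C'$ for all trees in the unit ball. By homogeneity, Proposition~\ref{extra} applies to $f=\|\cdot\|^q$ and $\ph(t)=t^q/C'$, and \eqref{mean} is the required inequality.
\end{proof}

The analogue of Corollary~\ref{cotype} for trees with nonrandom $d_k$ is false when $q=2$. Indeed, Talagrand \cite{Tal} constructed a Banach space that satisfies $\sum_k\|x_k\|^2\le C\max_\pm\|\sum_k\pm x_k\|^2$ for all finite sequences and does not have cotype $2$.

The second application extends to strongly quasiconvex functions an estimate that is known for strongly convex ones; see \cite{KST}.

\begin{proposition}\label{noise}
Let $\Omega$ be a nonempty convex subset of a normed space $X$, and let $f\colon\Omega\to\R$ be $\sigma$-strongly quasiconvex with $\inf f=0$. Let $\xi_1,\dots,\xi_n$ be $X^*$-valued martingale differences on a finite probability space, with $\|\xi_k\|\le1$. Then, for every $s>0$,
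\begin{equation}\label{tilt}
\E\sup_{x\in\Omega}\Big\{s\sum_{k=1}^n\la\xi_k,x\ra-f(x)\Big\}\le\frac{s^2n}{c_0\sigma}.
\end{equation}
If moreover $f\le T$ on $\Omega$, then $\E\sup_{x\in\Omega}\sum_k\la\xi_k,x\ra\le2\sqrt{Tn/(c_0\sigma)}$.
\end{proposition}
\begin{proof}
Let $g$ be given by Theorem~\ref{main}, and let $g^*(u)=\sup_{x\in\Omega}\{\la u,x\ra-g(x)\}$. Then $g^*(0)=0$. Suppose that $g^*(u)<\infty$, and choose $z$ that attains this supremum within $\eta>0$. Strong convexity at the midpoint of $x$ and $z$ gives
\begin{equation*}
\la u,x\ra-g(x)\le g^*(u)+\eta-\frac{c_0\sigma}4\|x-z\|^2\quad\text{for all }x\in\Omega.
\end{equation*}
Hence $g^*(u+v)\le g^*(u)+\eta+\la v,z\ra+\|v\|^2/(c_0\sigma)$ for all $v\in X^*$. Apply this with $u=s(\xi_1+\dots+\xi_{k-1})$ and $v=s\xi_k$, take conditional expectations, and let $\eta\to0$. By induction, $\E g^*(s\sum_k\xi_k)\le s^2n/(c_0\sigma)$, and \eqref{tilt} follows from $g\le f$. For the last assertion, use $f\le T$ in \eqref{tilt} and optimize over $s$.
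\end{proof}

\begin{remark}
Suppose in addition that $f(\bar x)=0$, and let $x_n$ minimize the perturbed function $f-\la\bar\xi,\cdot\ra$, where $\bar\xi=\frac1n\sum_k\xi_k$. Then $f(x_n)\le2\la\bar\xi,x_n-\bar x\ra-f(x_n)$, so \eqref{tilt} gives
\begin{equation*}
\E f(x_n)\le\frac4{c_0\sigma n}
\end{equation*}
in every normed space. The growth estimate \eqref{growth} alone gives $f(x_n)\le4\|\bar\xi\|^2/\sigma$, and when $X=\ell^1$ it can happen that $\|\bar\xi\|=1$ for every $n$.
\end{remark}

\section{Strong Quasiconvexity in $L^1$}

The norm of $L^p([0,1])$ is strongly quasiconvex on every bounded convex set when $1<p\le2$ \cite[Example~3.8]{NS}. This fails for $L^1=L^1([0,1])$, and in this section we ask which convex subsets of $L^1$ carry any bounded strongly quasiconvex function. We write $\|\cdot\|$ for the norm of $L^1$.

\begin{definition}
A {\em density} is a positive function $w\in L^1$ with $\int w=1$. For $0<\alpha\le1/2$, consider the convex function $\Psi_\alpha(u)=u\log^\alpha(e+u)$, $u\ge0$, and let
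\begin{equation*}
\|x\|_{\alpha,w}=\inf\Big\{r>0\;\Big|\;\int\Psi_\alpha\Big(\frac{|x|}{rw}\Big)w\le1\Big\}.
\end{equation*}
For a nonempty convex set $K\subset L^1$, define
\begin{align*}
R_\alpha(K)&=\inf_w\,\sup_{x,y\in K}\|x-y\|_{\alpha,w},\\
A(K)&=\inf\big\{T>0\;\big|\;\text{some }f\colon K\to[0,T]\text{ is $1$-strongly quasiconvex}\big\},
\end{align*}
where $w$ runs over all densities and $\inf\emptyset=\infty$.
\end{definition}

Thus $R_\alpha(K)$ is the diameter of $K$ in $L\log^\alpha L$ after the best change of density. We say that $K$ is {\em rearrangement invariant} if $y\in K$ whenever $|y|$ has the same distribution as $|x|$ for some $x\in K$.

The next lemma produces the density. The use of a minimax argument for this purpose is classical; see \cite{Maurey,Ros}. For $z,W\in L^1$ with $W\ge0$, let
\begin{equation*}
\theta_k(z,W)=\int(|z|-2^kW)_+,\quad k\ge0.
\end{equation*}

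\begin{lemma}\label{density}
Suppose that $A(K)<T$, and let $r=(32T/c_0)^{1/2}$. Let $b=(b_k)_{k\ge0}$ be a nonnegative sequence in $\ell^2$. Then there is $W\ge0$ with $\|W\|\le r$ such that
\begin{equation*}
\|z\|\le r\quad\text{and}\quad\sum_{k\ge0}b_k\theta_k(z,W)\le r\|b\|_2\quad\text{for all }z\in K-K.
\end{equation*}
\end{lemma}
\begin{proof}
By Theorem~\ref{main}, there is a $c_0$-strongly convex function $g\colon K\to[0,T]$. On $D=K-K$, define
\begin{equation*}
G(z)=\inf\{g(x)+g(y)\mid x,y\in K,\ x-y=z\}.
\end{equation*}
Then $0\le G\le2T$. If $z=x-y$ and $z'=x'-y'$, then $\|x-x'\|^2+\|y-y'\|^2\ge\frac12\|z-z'\|^2$. Hence
\begin{equation*}
G\Big(\frac{z+z'}2\Big)\le\frac{G(z)+G(z')}2-\frac{c_0}{16}\|z-z'\|^2\quad\text{for }z,z'\in D.
\end{equation*}
Let $\zeta$ be a symmetric random element of $D$ with finitely many values. Let $S_k$ be the mean of $2^k$ independent copies of $\zeta$, and let $S_k'$ be an independent copy of $S_k$. Then $(S_k+S_k')/2$ has the law of $S_{k+1}$, and $\E\|S_k-S_k'\|\ge\E\|S_k\|$ by Jensen's inequality. Therefore $\frac{c_0}{16}(\E\|S_k\|)^2\le\E G(S_k)-\E G(S_{k+1})$, and so
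\begin{equation}\label{emp}
\sum_{k\ge0}\big(\E\|S_k\|\big)^2\le r^2.
\end{equation}
Taking $\zeta=\pm z$ shows that $\|z\|\le r$ for $z\in D$.

If $\eta_1,\dots,\eta_m$ are independent copies of a symmetric integrable real random variable, then
\begin{equation*}
\E\Big|\sum_i\eta_i\Big|\ge\E\max_i|\eta_i|\ge\sum_i\E\Big(|\eta_i|-\sum_{j\ne i}|\eta_j|\Big)_+\ge m\,\E\big(|\eta_1|-m\E|\eta_1|\big)_+.
\end{equation*}
The first step follows by averaging over the signs. The second holds because at most one of the terms is positive at each point, and the third follows from Jensen's inequality. Applying this at each point of $[0,1]$ with $m=2^k$, we get $\E\|S_k\|\ge\E\theta_k(\zeta,\E|\zeta|)$. By \eqref{emp} and the Cauchy--Schwarz inequality,
\begin{equation}\label{diag}
\E\sum_{k\ge0}b_k\theta_k(\zeta,\E|\zeta|)\le r\|b\|_2.
\end{equation}

Let $(z_i)$ be a dense sequence in $D$. For probability vectors $p,q\in\R^n$, put
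\begin{equation*}
\Gamma(p,q)=\sum_{i\le n}p_i\sum_{k\le n}b_k\theta_k\Big(z_i,\sum_{j\le n}q_j|z_j|\Big).
\end{equation*}
This function is continuous, linear in $p$, and convex in $q$. Also, $\Gamma(p,p)\le r\|b\|_2$ by \eqref{diag}. The minimax theorem gives $q$ with $\Gamma(p,q)\le r\|b\|_2$ for all $p$. Thus there is $W_n\ge0$ with $\|W_n\|\le r$ and
\begin{equation}\label{Wn}
\sum_{k\le n}b_k\theta_k(z_i,W_n)\le r\|b\|_2\quad\text{for }i\le n.
\end{equation}
By the theorem of Koml\'os \cite{Kom}, every bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere. Let $W$ be such a limit for $(W_n)$; it is unchanged if finitely many terms are discarded. By convexity and Fatou's lemma, $\|W\|\le r$, and \eqref{Wn} holds for every $n$ with $W$ in place of $W_n$. The lemma follows because each $\theta_k(\cdot,W)$ is continuous.
\end{proof}

\begin{theorem}\label{L1}
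There is an absolute constant $c>0$ such that the following hold for every nonempty convex set $K\subset L^1$.
\begin{enumerate}
\item For $0<\alpha<1/2$,
\begin{equation*}
c\,(1-2\alpha)\,R_\alpha(K)^2\le A(K)\le10\,R_{1/2}(K)^2.
\end{equation*}
\item If $K$ is rearrangement invariant, then $A(K)\ge c\sup_{x\in K}\|x\|_{1/2,1}^2$. Hence such a set carries a bounded strongly quasiconvex function if and only if it is bounded in $L\log^{1/2}L$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the upper bound in (a). Let $r>R_{1/2}(K)$ and $z\in K$. There is a density $w$ such that $u_x=(x-z)/(rw)$ satisfies $\int\Psi_{1/2}(|u_x|)w\le1$ for all $x\in K$. Define $\Phi\colon\R\to\R$ by
\begin{equation*}
\Phi(0)=\Phi'(0)=0,\qquad\frac1{\Phi''(u)}=(e+|u|)\log^{1/2}(e+|u|).
\end{equation*}
Then $\Phi'(u)=2\log^{1/2}(e+u)-2$ for $u\ge0$, so $0\le\Phi(u)\le2\Psi_{1/2}(|u|)$. Since $e\log^{1/2}(e+|u|)\le e+|u|$, we also have $1/\Phi''(u)\le e+2\Psi_{1/2}(|u|)$. Thus $\int w/\Phi''(u_x)\le5$ for $x\in K$, and the Cauchy--Schwarz inequality gives
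\begin{equation*}
\int\Phi''(u_x)(u_y-u_{y'})^2w\ge\frac{\|y-y'\|^2}{5r^2}\quad\text{for all }x,y,y'\in K.
\end{equation*}
Let $x$ run along $[y,y']$ and integrate twice, using Tonelli's theorem. This shows that $g(x)=5r^2\int\Phi(u_x)w$ is $1$-strongly convex on $K$. Since $0\le g\le10r^2$, the upper bound follows.

For the lower bound, let $T>A(K)$ and apply Lemma~\ref{density} with $b_k=(k+1)^{\alpha-1}$. Then $1\le\|b\|_2^2\le2/(1-2\alpha)$. We claim that
\begin{equation*}
\Psi_\alpha(u)\le4u+4\sum_{k\ge0}b_k(u-2^k)_+\quad\text{for }u\ge0.
\end{equation*}
This is clear for $u<2$. If $2^m\le u<2^{m+1}$ with $m\ge1$, then $\log(e+u)\le2m$, while the terms with $k<m$ in the sum add up to at least $m^\alpha u/2$. This proves the claim. Choose a density $w$ with $2rw\ge W$. For $z\in K-K$, we obtain
\begin{equation*}
\int\Psi_\alpha\Big(\frac{|z|}{2rw}\Big)w\le\frac2r\Big(\|z\|+\sum_kb_k\theta_k(z,W)\Big)\le4\|b\|_2.
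\end{equation*}
By convexity, $\|z\|_{\alpha,w}\le8r\|b\|_2$. Hence $(1-2\alpha)R_\alpha(K)^2\le128r^2=2^{12}T/c_0$, which proves (a).

The idea for (b) comes from the Rodin--Semyonov theorem \cite{RS}. Let $T>A(K)$, and let $r_1,r_2,\dots\in L^\infty$ be the Rademacher functions. Denote by $x^*$ the decreasing rearrangement of $|x|$. For every choice of signs, the step function $n^{-1/2}\sum_{k\le n}\eps_kr_k$ has the same decreasing rearrangement $s_n$. Given $x\in K$, we can rearrange $x$ and change its signs so that its integral against this step function equals $\int x^*s_n$. Proposition~\ref{noise} with $\xi_k=\eps_kr_k$ therefore gives
\begin{equation*}
\int_0^1x^*s_n\le2\sqrt{T/c_0}\quad\text{for all }x\in K.
\end{equation*}
By the central limit theorem, $s_n$ converges pointwise on $(0,1)$ to the decreasing rearrangement of a standard Gaussian variable. On $(0,1/2]$, this limit is at least a constant multiple of $\log^{1/2}(e/t)$. Fatou's lemma and the monotonicity of the integrand yield
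\begin{equation*}
m:=\int_0^1x^*(t)\log^{1/2}(e/t)\,dt\le C\sqrt T
\end{equation*}
with an absolute constant $C$. Finally, $x^*(t)\le m/t$ and $\log(e+1/t)\le2\log(e/t)$. For $x\ne0$, it follows that $\int\Psi_{1/2}(x^*/m)\le2$, and so $\|x\|_{1/2,1}\le2m$. This proves the inequality in (b), and the equivalence follows from it and (a).
\end{proof}

\section{Some Counterexamples}

We close by showing that the condition on $\ph(t)/t^2$ cannot be dropped from Theorem~\ref{main}, and that the gap between the exponents in Theorem~\ref{L1}(a) cannot be closed.

\subsection{Subquadratic Moduli and the Convex Envelope}

\begin{example}
Let $f(x)=x$ on $[0,1]$, and let $1\le q<2$. Then \eqref{uq} holds with $\ph(t)=t^q/2$. Suppose that $g\colon[0,1]\to\R$ satisfies \eqref{mid} with some $c>0$ in place of $2^{-19}$. For even $n$, the second differences of $g$ with step $1/n$ are at least $2\ph(2c/n)$. Adding them with the weights $1,2,\dots,n/2,\dots,2,1$ gives
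\begin{equation*}
g(0)+g(1)-2g(1/2)\ge\frac{n^2}2\,\ph(2c/n).
\end{equation*}
The right-hand side tends to infinity, so no such $g$ exists.

The same function is $2$-strongly quasiconvex and equals its convex envelope, which is not strongly convex. Thus the envelope itself cannot serve as the minorant in Corollary~\ref{env}.
\end{example}

\subsection{The Endpoint Exponent in $L^1$}

\begin{example}
We construct, for every large integer $m$, a convex set $K\subset L^1$ with
\begin{equation*}
A(K)\le120m\quad\text{and}\quad R_{1/2}(K)\ge m/20.
\end{equation*}
Consequently, no inequality $A(K)\ge cR_{1/2}(K)^2$ holds for all convex sets. We work in $L^1([0,m])$, since rescaling the interval and the functions preserves both quantities.

For $1\le i\le m$, let $N_i=2^{2^i}$, $a_i=2^{-i/2}$, and $I_i=[i-1,i)$. Put $n=N_m$. Divide $I_i$ into equal pieces, labeled by the subsets $E\subset\{1,\dots,n\}$ with $n/N_i$ elements. For $\delta\in\R^n$, let $J\delta$ be the function that equals
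\begin{equation*}
a_i\Big(N_i\sum_{l\in E}\delta_l-\sum_{l=1}^n\delta_l\Big)
\end{equation*}
on the piece of $I_i$ labeled by $E$. Let $K$ be the image under $J$ of the simplex of probability vectors. The uniform vector is mapped to $0$, and the values on $I_m$ show that $J$ is injective on the simplex.

We first estimate $A(K)$. The triangle inequality and the variance formula for sampling without replacement give
\begin{equation*}
\int_{I_i}|J\delta|\le2a_i\|\delta\|_1\quad\text{and}\quad\int_{I_i}|J\delta|\le a_i\sqrt{2N_i}\,\|\delta\|_2.
\end{equation*}
Let $p$ be a probability vector with positive entries. For each $i$, apply the first bound to the coordinates of $\delta$ with $p_l\ge N_i^{-2}$, and the second bound to the others, where $N_i<p_l^{-1/2}$. Writing $\omega(u)$ for the sum of those $a_i$ for which $u\ge N_i^{-2}$, we obtain
\begin{equation*}
\|J\delta\|\le2\sum_l\omega(p_l)|\delta_l|+\sqrt2\,\Big(\sum_ia_i\Big)\Big(\sum_l\frac{\delta_l^2}{\sqrt{p_l}}\Big)^{1/2}.
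\end{equation*}
Since $\sum_ia_i\le1+\sqrt2$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\|J\delta\|^2\le\sum_l\rho(p_l)\delta_l^2,\quad\text{where }\rho(u)=\frac{8\omega(u)^2}u+\frac{24}{\sqrt u}.
\end{equation*}
Let $\Phi(u)=\int_0^u(u-t)\rho(t)\,dt$. Integrating twice along segments, and using continuity at the boundary of the simplex, we see that $g(Jp)=\sum_l\Phi(p_l)$ is $1$-strongly convex on $K$. Moreover,
\begin{equation*}
\int_0^1\frac{\omega(u)^2}u\,du=2\sum_{i,j}a_ia_j\log N_{\min\{i,j\}}=2\log2\sum_{i,j}2^{-|i-j|/2}\le9m.
\end{equation*}
Hence $0\le g\le\int_0^1\rho\le72m+48\le120m$.

We now estimate $R_{1/2}(K)$. Let $x_l=Je_l$, let $r=m/20$, and let $w$ be any density. Then $w\le2$ on a subset of $I_i$ of measure at least $1/2$. At each point of $I_i$, a fraction $1/N_i$ of the functions $x_l$ take the value $a_i(N_i-1)\ge a_iN_i/2$. Therefore
\begin{equation*}
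\frac1n\sum_{l=1}^n\int\Psi_{1/2}\Big(\frac{|x_l|}{rw}\Big)w\ge\sum_{i=1}^m\frac{a_i}{4r}\log^{1/2}\Big(e+\frac{a_iN_i}{4r}\Big).
\end{equation*}
For large $m$ and $i\ge m/2$, the logarithm is at least $2^i/4$. The right-hand side is then at least $m/(16r)>1$. Thus $\|x_l\|_{1/2,w}\ge r$ for some $l$, and $R_{1/2}(K)\ge m/20$ because $0\in K$.
\end{example}

\begin{thebibliography}{99}
\small
\bibitem{BGHV} J. Borwein, A. J. Guirao, P. H\'ajek, and J. Vanderwerff, Uniformly convex functions on Banach spaces, {\em Proc. Amer. Math. Soc.} 137 (2009), 1081--1091.
\bibitem{BG} D. L. Burkholder and R. F. Gundy, Extrapolation and interpolation of quasi-linear operators on martingales, {\em Acta Math.} 124 (1970), 249--304.
\bibitem{GLR} L. C. Garc\'ia-Lirola and M. Raja, Uniformly convex renormings and generalized cotypes, arXiv:1911.05657.
\bibitem{GLM} S.-M. Grad, F. Lara, and R. T. Marcavillaca, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055.
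\bibitem{GR} G. Grelier and M. Raja, On uniformly convex functions, arXiv:2102.03086.
\bibitem{HL} N. Hadjisavvas and F. Lara, Characterizations of strongly quasiconvex functions, arXiv:2509.21580.
\bibitem{KST} S. M. Kakade, K. Sridharan, and A. Tewari, On the complexity of linear prediction: risk bounds, margin bounds, and regularization, {\em Adv. Neural Inf. Process. Syst.} 21 (2008).
\bibitem{Kom} J. Koml\'os, A generalization of a problem of Steinhaus, {\em Acta Math. Acad. Sci. Hungar.} 18 (1967), 217--229.
\bibitem{Lara} F. Lara, On strongly quasiconvex functions: existence results and proximal point algorithms, {\em J. Optim. Theory Appl.} 192 (2022), 891--911.
\bibitem{LN} V. S. T. Long and N. M. Nam, On the strong quasiconvexity of norms and distance functions, arXiv:2605.25614.
\bibitem{Maurey} B. Maurey, Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$, {\em Ast\'erisque} 11 (1974).
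\bibitem{NS} N. M. Nam and J. Sharkansky, On strong quasiconvexity of functions in infinite dimensions, arXiv:2409.17450.
\bibitem{Pisier} G. Pisier, Martingales with values in uniformly convex spaces, {\em Israel J. Math.} 20 (1975), 326--350.
\bibitem{Polyak} B. T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, {\em Soviet Math. Dokl.} 7 (1966), 72--75.
\bibitem{Raja} M. Raja, Finite slicing in superreflexive Banach spaces, {\em J. Funct. Anal.} 268 (2015), 2672--2694.
\bibitem{RS} V. A. Rodin and E. M. Semyonov, Rademacher series in symmetric spaces, {\em Anal. Math.} 1 (1975), 207--222.
\bibitem{Ros} H. P. Rosenthal, On subspaces of $L^p$, {\em Ann. of Math.} 97 (1973), 344--373.
\bibitem{Tal} M. Talagrand, Cotype and $(q,1)$-summing norm in a Banach space, {\em Invent. Math.} 110 (1992), 545--556.
\bibitem{Z} C. Z\u alinescu, {\em Convex Analysis in General Vector Spaces}, World Scientific, 2002.
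\end{thebibliography}
\end{document}
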